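# Finite Abstractions of Bounded Artifact Systems without Uniformity, and a Linear–Quadratic Gap for Connected Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Belardinelli, Lomuscio and Patrizi proved that a bounded and uniform artifact-centric multi-agent system can be checked against first-order temporal-epistemic specifications with $k$ variables on a finite abstraction with $k+O(1)$ data values. They asked whether uniformity is necessary.

We first give an abstraction theorem for bounded systems that replaces uniformity by the existence of a finite model for a certain finite-variable theory. It yields abstractions with $dk+O(1)$ values for bounded *$d$-cellular* systems, whose values are interchangeable in cells of size $d$. Uniform systems are the case $d=1$.

We then prove converses for infinite-state systems that are *connected*: either the initial state can always be reached again, or common knowledge links all states. Here we assume disjoint local schemas and a countable domain without unused values. If such a system is bounded, our condition characterises the existence of abstractions for every $k$. Moreover, the least abstraction has $dk+O(1)$ values if the system is cellular with least cell size $d$, and otherwise every abstraction needs $k^2-O(k)$ values. The quadratic bound is attained. Finally, with no prior assumption of boundedness, $k+O(1)$ values suffice for such a system exactly when it is bounded and, up to action labels and finitely many constants, uniform.

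## 1. Introduction

In an artifact-centric multi-agent system (AC-MAS) every agent holds a relational database, and actions may bring in new values from an infinite domain. Specifications are written in FO-CTLK, which combines branching time, knowledge and quantification across states. Model checking is undecidable in general, so one looks for a finite system that satisfies the same specifications.

The basic result is due to Belardinelli, Lomuscio and Patrizi (2013). It assumes that the system is *bounded*, so that no state holds more than $b$ values, and *uniform*, so that all values other than the constants are interchangeable. Specifications with $k$ variables can then be checked on a domain of $k+O(1)$ values.

Uniformity rules out any fixed relationship between non-constant values. It fails if order identifiers are issued in pairs, or if each identifier belongs to a customer. In their conclusions, Belardinelli et al. ask whether it is necessary for finite abstractions and whether more general conditions exist. We answer both questions.

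### 1.1 The Size of Abstractions

Let $\mathrm{abs}_{\mathcal P}(k)$ be the least number of values in a finite system that agrees with $\mathcal P$ on all specifications with $k$ variables. The finite system may be constructed in any way.

Firstly, we associate a relational structure $M_{\mathcal P}$ with every $b$-bounded system. Any finite model of its $(k+2b)$-variable theory gives an abstraction. In particular, if all but finitely many values fall into interchangeable cells of size $d$, then $\mathrm{abs}_{\mathcal P}(k)\le dk+O(1)$.

Secondly, we prove lower bounds for connected infinite-state systems with disjoint local schemas and a countable domain without unused values. For these systems we obtain the following classification. Uniformity is understood here up to action labels and finitely many constants.

| System | $\mathrm{abs}_{\mathcal P}(k)$ |
|---|---|
| bounded and uniform | $k+O(1)$ |
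| bounded and cellular, least cell size $d\ge2$ | $dk+O(1)$ |
| bounded and not cellular | at least $k^2-O(k)$, possibly infinite |
| unbounded | at least $2k-1$, possibly infinite |

Within this class, then, the two hypotheses of the original theorem are necessary for its bound. Among the bounded systems in the class, cellularity is the exact condition for abstractions of linear size.

### 1.2 Related Work

Finite abstractions under boundedness and uniformity, also called genericity, were developed for data-centric dynamic systems by Bagheri Hariri et al. (2013) and for the situation calculus by De Giacomo, Lespérance and Patrizi (2016). The strongest result of this kind known to us is that of Calvanese, De Giacomo, Montali and Patrizi (2018). It covers the full first-order $\mu$-calculus but retains genericity. Our upper bounds also hold for that logic.

For non-uniform systems, Belardinelli and Lomuscio (2013) and Belardinelli (2014) give partial model checking procedures based on counterpart semantics. Our abstractions preserve both truth and falsity. Klin and Łełyk (2019) decide $\mu$-calculi on orbit-finite systems, including systems with ordered data, by symbolic computation. This does not determine when an equivalent finite system exists or how large it must be.

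Our tools come from model theory. The back-and-forth method for finite-variable logic is due to Barwise (1977), Immerman (1982) and Poizat (1982). Stability theory was used to obtain finite models by Cherlin, Harrington and Lachlan (1985) and, for finite-variable theories, by Djordjević (2001). Koponen (2026) gives a recent characterisation of the finite model property for $\omega$-categorical theories.

Cellular structures were introduced by Schmerl (1990). Laskowski (2013) identified the mutually algebraic theories with the weakly minimal trivial ones. Braunfeld and Laskowski (2022) showed how to pass from mutual algebraicity to cellularity. The last two steps of Section 4 follow their route. To our knowledge, the linear–quadratic gap for finite-variable theories and the classification above are new.

### 1.3 Scheme of the Paper

Section 2 fixes the setting. Section 3 constructs abstractions without uniformity. Section 4 proves the gap for relational structures, and Section 5 derives the main theorem from it. Section 6 shows on examples that the bounds are attained and the main hypotheses are needed. Section 7 concludes.

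## 2. Artifact-Centric Multi-Agent Systems

In this section we recall the framework of Belardinelli et al. (2013) and introduce cellular systems.

### 2.1 Systems and Specifications

Fix a finite set $C$ of constants, an environment $A_0$, and agents $A_1,\dots,A_g$ with $g\ge1$. Each $A_i$ has a finite relational schema $\mathcal D_i$. Let $q\ge1$ bound all arities.

A *global state* over a domain $U\supseteq C$ is a tuple $s=\langle l_0,\dots,l_g\rangle$, where $l_i$ interprets $\mathcal D_i$ by finite relations on $U$. Its *active domain* $\mathrm{adom}(s)$ is the set of values occurring in it. If $f$ is injective on $\mathrm{adom}(s)$, then $f(s)$ is the state obtained by renaming along $f$.

**Definition 2.1 (AC-MAS).** An AC-MAS is a tuple $\mathcal P=\langle\mathcal S,U,s_0,\to\rangle$, where $\to$ is a serial relation on a set $\mathcal S$ of global states over $U$, all reachable from $s_0$. It is *finite* if $U$ is finite. It is *$b$-bounded*, for $b\ge1$, if $|\mathrm{adom}(s)|\le b$ for all $s\in\mathcal S$.

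In the original definition, $\to$ is generated by protocols and parametric actions. Specifications cannot refer to actions, and every relation $\to$ as above is generated by one parameterless action per agent. We therefore omit action labels. As in the original theorem, we assume that the system to be abstracted satisfies $\mathrm{adom}(s_0)\subseteq C$.

For $s,t\in\mathcal S$ and $1\le i\le g$, write $s\sim_i t$ if their $i$-th components are equal. Let $\sim$ be the transitive closure of the union of these relations. The formulas of FO-CTLK are

$$\varphi::= t=t'\mid R(\vec t\,)\mid\neg\varphi\mid\varphi\to\varphi\mid\forall x\varphi\mid AX\varphi\mid A\varphi U\varphi\mid E\varphi U\varphi\mid K_i\varphi\mid CK\varphi .$$

Terms are variables or constants, and constants denote themselves. An atom $R(\vec t\,)$ is evaluated in the union of the local databases. Quantifiers range over the active domain of the current state. The temporal operators have their CTL meaning, while $K_i$ and $CK$ are the box modalities of $\sim_i$ and $\sim$. Modalities leave the assignment unchanged.

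We write $\mathcal P\models\varphi$ if $\varphi$ holds at $s_0$ under all assignments. When counting the variables of a formula, we count each once, however often it is quantified.

**Definition 2.2 ($k$-Abstraction).** A *$k$-abstraction* of $\mathcal P$ is a finite AC-MAS $\mathcal P'$, with the same schemas and constants, such that $\mathcal P\models\varphi$ iff $\mathcal P'\models\varphi$ for all formulas with at most $k$ variables. We write $\mathrm{abs}_{\mathcal P}(k)$ for the least domain size of a $k$-abstraction, or $\infty$ if there is none.

### 2.2 Uniformity and Cellularity

The system $\mathcal P$ is *uniform* if $s\to t$ implies $f(s)\to f(t)$ for every injection $f:\mathrm{adom}(s)\cup\mathrm{adom}(t)\cup C\to U$ that fixes $C$ pointwise and has $f(s)\in\mathcal S$. The original definition also has an epistemic clause, which follows from this one (Belardinelli et al., 2013, Proposition 4.4).

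For a $b$-bounded uniform system on an infinite domain, Theorem 4.13 of that paper gives

$$\mathrm{abs}_{\mathcal P}(k)\le |C|+2b+\max\{k,N_{Ag}\},$$

where $N_{Ag}$ bounds the number of parameters of a joint action.

A *symmetry* of $\mathcal P$ is a permutation of $U$ that fixes $C$ pointwise and preserves $\mathcal S$ and $\to$ in both directions.

**Proposition 2.3.** *$\mathcal P$ is uniform iff every permutation of $U$ fixing $C$ pointwise is a symmetry.*

**Proof.** Such a permutation fixes $s_0$. If $\mathcal P$ is uniform, induction along runs shows that it maps states to states and transitions to transitions, and so does its inverse. Conversely, every injection between finite subsets of $U$ extends to a permutation. ∎

Now let $\mathcal P$ be $b$-bounded. A *pattern* is a global state $p$ whose active domain is a set of placeholders $\{1,\dots,m\}$ with $0\le m\le b$. There are finitely many patterns. For a tuple $\vec u$ of $m$ distinct values, $p[\vec u]$ is the result of replacing each $j$ by $u_j$.

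**Definition 2.4 (Value Structure).** The structure $M_{\mathcal P}$ has domain $U$, a unary relation $\{c\}$ for each $c\in C$, and, for all patterns $p,p'$, the relations

$$S_p=\{\vec u: p[\vec u]\in\mathcal S\},\qquad T_{p,p'}=\{\vec u\vec v: p[\vec u]\to p'[\vec v]\}.$$

Its signature is finite and may contain nullary symbols. Its automorphisms are exactly the symmetries of $\mathcal P$.

**Definition 2.5 (Cellularity).** For $d\ge1$, a structure is *$d$-cellular* with *core* $U_0$ if its domain can be identified with $U_0\sqcup(I\times\{1,\dots,d\})$ so that:

1. $U_0$ is finite and $I$ is infinite;
2. for every permutation $\pi$ of $I$, the map that fixes $U_0$ pointwise and sends $(i,j)$ to $(\pi(i),j)$ is an automorphism.

The sets $\{i\}\times\{1,\dots,d\}$ are the *cells*. A structure is *cellular* if it is $d$-cellular for some $d$. We apply these terms to $\mathcal P$ when they hold of $M_{\mathcal P}$.

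The core of a cellular system contains $C$, because symmetries fix constants. By Proposition 2.3, a bounded system on an infinite domain is $1$-cellular iff it becomes uniform when finitely many values are added to $C$.

## 3. Abstractions without Uniformity

We now build abstractions from finite structures that resemble $M_{\mathcal P}$. Let $\mathrm{FO}^n$ be first-order logic with $n\ge1$ variables. Write $M\equiv^nB$ if $M$ and $B$ satisfy the same $\mathrm{FO}^n$ sentences. Let $\mathrm{mod}_M(n)$ be the least size of a finite $B\equiv^nM$, or $\infty$ if there is none.

### 3.1 Back-and-Forth Systems

**Definition 3.1 ($n$-System).** An *$n$-system* from $M$ to $B$ is a non-empty set $\mathcal F$ of partial isomorphisms with at most $n$ points, closed under restriction, with the following property. Every $f\in\mathcal F$ with fewer than $n$ points can be extended in $\mathcal F$ to include any given element of $M$ in its domain, and can be extended in $\mathcal F$ to include any given element of $B$ in its range.

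The next lemma is standard; see Poizat (1982) and Dawar, Lindell and Weinstein (1995).

**Lemma 3.2.** *If $B$ is finite, then $M\equiv^nB$ iff there is an $n$-system from $M$ to $B$.*

**Proof.** From right to left, use induction on formulas.

For the converse, call the set of $\mathrm{FO}^n$ formulas true of an $n$-tuple its type. Since $B$ realises finitely many types, there are $\mathrm{FO}^n$ formulas $\chi_1,\dots,\chi_h$ that define them in $B$. The sentences $\forall\vec x\bigvee_j\chi_j$ and $\forall\vec x(\chi_j\to\psi)$, for $\psi$ in the $j$-th type, hold in $B$ and hence in $M$. So every $n$-tuple of $M$ satisfies some $\chi_j$ and has the corresponding type.

Let $\mathcal F$ consist of the restrictions of the maps $\vec u\mapsto\vec v$, where $\vec u\in M^n$ and $\vec v\in B^n$ have the same type. If such a restriction has fewer than $n$ points, some position $i$ is not needed to cover it. Given $u\in M$, suppose that replacing $u_i$ by $u$ yields a tuple satisfying $\chi_j$. Then $\vec u$, and therefore $\vec v$, satisfies $\exists x_i\chi_j$. This provides an image for $u$. Extensions of the range are obtained symmetrically. ∎

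Let $\mathcal P$ be $b$-bounded, let $n\ge2b$, and let $\mathcal F$ be an $n$-system from $M_{\mathcal P}$ to a finite $B$. Any set of at most $n$ elements of $B$ is the range of a member of $\mathcal F$. Hence the relations for the constants are distinct singletons in $B$, and we rename their elements as those constants. Likewise, tuples in $S_p^B$ have distinct entries, and $T^B_{p,p'}\subseteq S^B_p\times S^B_{p'}$.

Define $\mathcal P_B=\langle\mathcal S_B,B,s_0,\to_B\rangle$ as follows. Its states are the $p[\vec u]$ with $\vec u\in S_p^B$. Its transitions are the pairs $(p[\vec u],p'[\vec v])$ with $\vec u\vec v\in T^B_{p,p'}$.

**Lemma 3.3.** *Let $f\in\mathcal F$. Let $s,t$ be global states over $U$ with at most $b$ values each, all in the domain of $f$. Then $s\in\mathcal S$ iff $f(s)\in\mathcal S_B$, and $s\to t$ iff $f(s)\to_Bf(t)$. Moreover, $\mathcal P_B$ is an AC-MAS.*

**Proof.** The ways of writing $s$ as $p[\vec u]$ correspond under $f$ to the ways of writing $f(s)$ as $p[\vec v]$, and similarly for $t$. The equivalences follow because $f$ is a partial isomorphism.

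For $c\in C$ we have $f(u)=c$ iff $u=c$. In particular, $s_0\in\mathcal S_B$.

Every $s'\in\mathcal S_B$ equals $f(s)$ for some $s\in\mathcal S$ and some $f\in\mathcal F$ with domain $\mathrm{adom}(s)$. Extending $f$ to a successor of $s$ gives a successor of $s'$, so $\to_B$ is serial.

We show that $s'$ is reachable by induction on the distance from $s_0$ to $s$. If $s=s_0$, then $s'=s_0$. Otherwise, extend $f$ to a predecessor $t$ of $s$ that is closer to $s_0$. Then $f(t)$ is reachable by the induction hypothesis, and $f(t)\to_Bs'$. ∎

### 3.2 Finite Abstractions

**Theorem 3.4.** *Let $\mathcal P$ be $b$-bounded, and let $B$ be finite with $M_{\mathcal P}\equiv^{k+2b}B$. Then $\mathcal P_B$ is a $k$-abstraction of $\mathcal P$. Hence $\mathrm{abs}_{\mathcal P}(k)\le\mathrm{mod}_{M_{\mathcal P}}(k+2b)$.*

**Proof.** Take a $(k+2b)$-system $\mathcal F$ and a set $X$ of $k$ variables. Consider states $s\in\mathcal S$, $s'\in\mathcal S_B$ and assignments $\sigma:X\to U$, $\sigma':X\to B$. Say that $(s,\sigma)$ *matches* $(s',\sigma')$ if some $f\in\mathcal F$ with domain $\mathrm{adom}(s)\cup\sigma(X)$ satisfies $f(s)=s'$ and $f\circ\sigma=\sigma'$.

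Such an $f$ has at most $k+b$ points, so it can be extended to the values of any $t\in\mathcal S$. By Lemma 3.3, $f(t)\in\mathcal S_B$, and $s\to t$ implies $s'\to_Bf(t)$. Renaming preserves equality of local states, so $s\sim_it$ implies $s'\sim_if(t)$. Restricting the extension shows that $(t,\sigma)$ matches $(f(t),\sigma')$. Extending the range of $f$ gives the same conclusions in the opposite direction.

Thus, for fixed $\sigma$ and $\sigma'$, runs and epistemic paths can be copied in both directions through matching states.

It follows by induction that matching pairs satisfy the same formulas with variables in $X$. Atoms are preserved because $f$ is injective, respects constants and maps $s$ to $s'$. For quantifiers, $f$ maps $\mathrm{adom}(s)$ onto $\mathrm{adom}(s')$, and reassigning a variable to $u$ and $f(u)$ preserves matching. The modal cases follow by copying runs and paths.

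Finally, at $s_0$ every assignment on either side matches some assignment on the other, since at most $k+b$ values have to be covered. ∎

The induction also works for infinite conjunctions. It works for quantifiers over the whole domain too, by extending $f$ to the chosen value. Since fixpoints can be replaced by their ordinal approximants, Theorem 3.4 therefore holds for the first-order $\mu$-calculus with knowledge. In that case, variables are counted after renaming so that no variable free in a fixpoint subformula is quantified inside it.

**Lemma 3.5.** *Let $M$ be $d$-cellular with core $U_0$, and let $B$ be the substructure on $U_0$ and any $n$ cells. Then $M\equiv^nB$.*

**Proof.** Let $\mathcal F$ consist of the restrictions, with at most $n$ points and range in $B$, of the automorphisms in Definition 2.5. Suppose that $f\in\mathcal F$ is a restriction of $\pi$ and has fewer than $n$ points.

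To add $v\in B$ to the range, add $\pi^{-1}(v)$ to the domain. To add $u$ to the domain, use $\pi$ itself if $\pi(u)\in B$. Otherwise, compose $\pi$ with the transposition that exchanges the cell of $\pi(u)$ with a cell of $B$ missed by the range of $f$. So $\mathcal F$ is an $n$-system. ∎

**Corollary 3.6.** *Let $\mathcal P$ be $b$-bounded and $d$-cellular with core $U_0$. Its restriction to the states over $U_0$ and any fixed $k+2b$ cells is a $k$-abstraction. Hence*

$$\mathrm{abs}_{\mathcal P}(k)\le|U_0|+d(k+2b).$$

For $d=1$ and $U_0=C$ this is the original theorem. The term $N_{Ag}$ is absent only because we do not retain action labels.

## 4. A Gap for Finite-Variable Theories

In this section we show that only cellular structures have finite models as small as those of Lemma 3.5. Throughout, $M$ is a countably infinite structure in a finite relational signature, and $\mathfrak M$ is a sufficiently saturated and homogeneous elementary extension. Constants hidden in $O(\cdot)$ may depend on $M$.

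**Definition 4.1 (Forcing a Size).** $M$ *forces $h$ with $n$ variables* if some $\mathrm{FO}^n$ sentence true in $M$ has no model with fewer than $h$ elements. $M$ is *quadratic* if, for some $\gamma$ and all large $n$, it forces $n^2-\gamma n$ with $n$ variables.

Either of the following, for all large $m$, makes $M$ quadratic:

- **(Q1)** $M$ forces $m^2$ with $m+O(1)$ variables.
- **(Q2)** $M$ forces $m^3$ with $O(m)$ variables.

Our sentences may use parameters from $\mathfrak M$. These are removed by existential quantification, at the cost of one variable each.

### 4.1 Facts from Stability Theory

We use the following standard results. For (F1) see Shelah (1990, Theorem II.4.7), and for the others see Pillay (1996, Chapter 1). Juxtaposition denotes union, and $\equiv_D$ denotes equality of types over $D$.

- **(F1)** If $\mathrm{Th}(M)$ is unstable, then one of two things happens. Either some formula $\varphi(\vec x,\vec y)$ has, for every $m$, instances $\varphi(\vec x,\vec b_1),\dots,\varphi(\vec x,\vec b_m)$ for which all $2^m$ truth patterns are realised. Or some formula defines a strict partial order on tuples with arbitrarily long chains.

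If the theory is stable, write $A\perp_DB$ for forking independence in $\mathfrak M^{eq}$. We say that $A$ *depends on* $B$ over $D$ when this fails.

- **(F2)** Independence is invariant under automorphisms, symmetric and of finite character. It is *transitive*: $A\perp_DBB'$ iff $A\perp_DB$ and $A\perp_{DB}B'$. Every type over $D$ has a realisation independent over $D$ from any given set. Independence is unaffected by taking algebraic closures. If $A\perp_DB$, then $\mathrm{acl}^{eq}(DA)\cap\mathrm{acl}^{eq}(DB)=\mathrm{acl}^{eq}(D)$.
- **(F3)** If $a$ depends on $u$ over $D$, then $a$ satisfies a formula over $Du$ all of whose solutions depend on $u$ over $D$. We call this formula a *witness*.
- **(F4)** If $\vec a\perp_M\vec b$, then $\mathrm{tp}(\vec a\vec b/M)$ is determined by $\mathrm{tp}(\vec a/M)$ and $\mathrm{tp}(\vec b/M)$.
- **(F5)** The canonical base $\mathrm{Cb}(a/B)$ of the strong type of $a$ over $B$ is contained in $\mathrm{acl}^{eq}(B)$. For $D\subseteq B$, we have $a\perp_DB$ iff $\mathrm{Cb}(a/B)\subseteq\mathrm{acl}^{eq}(D)$.
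- **(F6)** Let $N$ be a model. An infinite $N$-independent sequence of realisations of $\mathrm{tp}(a/N)$, called a *Morley sequence*, is an indiscernible set over $N$. Its definable closure in $\mathfrak M^{eq}$ contains $\mathrm{Cb}(a/N)$.

### 4.2 Configurations that Force Large Models

**Lemma 4.2.** *If $\mathrm{Th}(M)$ is unstable, then $M$ is quadratic.*

**Proof.** In the first case of (F1), the existence of the $m$ instances can be stated with $O(m)$ variables. It forces $2^{m/|\vec x|}$ elements.

In the second case, say the order is on $r$-tuples. The sentence stating that it is a strict partial order with a chain of length $\ell$ needs only $O(1)$ variables, which are reused along the chain. It forces $\ell^{1/r}$ elements. In both cases (Q2) holds. ∎

In the next three lemmas the theory is stable, and $a,u,v,u_1,u_2,\dots$ denote elements of $\mathfrak M$.

**Lemma 4.3.** *Suppose that $e\in\mathrm{acl}^{eq}(Ma)\setminus\mathrm{acl}^{eq}(M)$ and $a\notin\mathrm{acl}(Me)$. Then $M$ is quadratic.*

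**Proof.** Choose $\rho(x,y)$ over $M$ so that $\rho(a,y)$ defines the set of conjugates of $e$ over $Ma$. Let $h$ be their number. By adding a conjunct, we may assume that every $x$ is related by $\rho$ to at most $h$ values $y$. Each conjugate $e'$ satisfies $ae'\equiv_Mae$. So $e'\notin\mathrm{acl}^{eq}(M)$, and $\rho(x,e')$ has infinitely many solutions.

Take $M$-independent realisations $a_1,\dots,a_m$ of $\mathrm{tp}(a/M)$. By (F2), no imaginary is related to two of them.

The imaginaries in the sort of $e$ are the classes of a definable equivalence relation on tuples. Hence the following is a true first-order statement:

1. that relation is an equivalence, and $\rho$ respects it;
2. every element is related to at most $h$ classes;
3. there are $x_1,\dots,x_m$, each related to $h$ classes, such that no class is related to two of them, and every class related to one of them is related to at least $m$ elements.

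The last count can reuse $x_1,\dots,x_m$, so $m+O(1)$ variables suffice. In a model with $\nu$ elements, the number of related element–class pairs is at least $hm\cdot m$ and at most $h\nu$. Thus $\nu\ge m^2$, and (Q1) holds. ∎

**Lemma 4.4.** *Suppose that $a$ depends on $u$ over $M$, that $a$ depends on $v$ over $Mu$, and that $a\notin\mathrm{acl}(Muv)$. Then $M$ is quadratic.*

**Proof.** Let $\varphi(x,u)$ and $\psi(x,u,v)$ be witnesses for the two dependences. Choose an $M$-independent set $Y=\{u_1,\dots,u_m\}$ of realisations of $\mathrm{tp}(u/M)$.

For each $i$, choose $v_{i1},\dots,v_{im}$ successively, with $u_iv_{ij}\equiv_Muv$ and with $v_{ij}$ independent over $Mu_i$ from $Yv_{i1}\dots v_{i,j-1}$. Put $V_i=\{v_{i1},\dots,v_{im}\}$. Then choose $a_{ij}$ with

$$a_{ij}u_iv_{ij}\equiv_Mauv,\qquad a_{ij}\perp_{Mu_iv_{ij}}YV_i.$$

By transitivity, $a_{ij}v_{ij}$ is independent over $Mu_i$ from $Y\cup\{v_{ij'}:j'\ne j\}$. Hence $a_{ij}\perp_{Mu_i}v_{ij'}$ for $j'\ne j$. For $i'\ne i$, we also get $a_{ij}\perp_Mu_{i'}$, because $u_i\perp_Mu_{i'}$. So $a_{ij}$ satisfies

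$$\chi_{ij}(x):=\varphi(x,u_i)\wedge\bigwedge_{i'\ne i}\neg\varphi(x,u_{i'})\wedge\psi(x,u_i,v_{ij})\wedge\bigwedge_{j'\ne j}\neg\psi(x,u_i,v_{ij'}).$$

By (F2), $a_{ij}\notin\mathrm{acl}(MYV_i)$, so $\chi_{ij}$ has infinitely many solutions. Representing $v_{ij}$ by the same variable $v_j$ for every $i$, we obtain the true sentence

$$\exists u_1\dots u_m\bigwedge_i\exists v_1\dots v_m\bigwedge_j\exists^{\ge m}x\,\chi_{ij}(x).$$

It has $3m+O(1)$ variables. In any model it provides $m^2$ pairwise disjoint sets of size at least $m$. So (Q2) holds. ∎

**Lemma 4.5.** *Let $u_1,\dots,u_r$ be independent over $M$. Suppose that, for each $l$, $a$ depends on $u_l$ over $M\cup\{u_{l'}:l'\ne l\}$. If $r\ge3$, or if $r=2$ and $a\notin\mathrm{acl}(Mu_1u_2)$, then $M$ is quadratic.*

**Proof.** Let $\chi(x,u_1,\dots,u_r)$ be the conjunction of witnesses for the $r$ dependences. Choose an $M$-independent array $Y=(u_{l,i})_{l\le r,\,i\le m}$ with $u_{l,i}\equiv_Mu_l$.

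For $\alpha\in\{1,\dots,m\}^r$, put $\vec u_\alpha=(u_{1,\alpha_1},\dots,u_{r,\alpha_r})$. By (F4), $\vec u_\alpha\equiv_M\vec u$. Choose $a_\alpha$ with $a_\alpha\vec u_\alpha\equiv_Ma\vec u$ and $a_\alpha\perp_{M\vec u_\alpha}Y$.

Let $\beta\ne\alpha$, say $\beta_l\ne\alpha_l$. Write $w=u_{l,\beta_l}$, and let $Y'$ be the rest of the array. Since $Y'$ contains $\vec u_\alpha$, we have $w\perp_{MY'}a_\alpha$. Together with $w\perp_MY'$, this gives $w\perp_MY'a_\alpha$. Thus $a_\alpha$ is independent from $w$ over $M$ and the other entries of $\vec u_\beta$, and so $\chi(a_\alpha,\vec u_\beta)$ fails.

The $m^r$ formulas

$$\chi(x,\vec u_\alpha)\wedge\bigwedge_{\beta\ne\alpha}\neg\chi(x,\vec u_\beta)$$

are therefore satisfiable, and they are pairwise contradictory. Stating that each has a solution takes $rm+O(1)$ variables and forces $m^r$ elements.

If $a\notin\mathrm{acl}(M\vec u)$, then $a_\alpha\notin\mathrm{acl}(MY)$, so each formula has infinitely many solutions. With $m$ more variables we then force $m^{r+1}$ elements. Under either hypothesis (Q2) holds. ∎

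### 4.3 From Small Models to Cells

In the next three lemmas we assume that $M$ is not quadratic. By Lemma 4.2 its theory is stable. Write $\mathrm{cl}(B)=\mathrm{acl}(MB)$, so that $\mathrm{cl}(\emptyset)=M$.

**Lemma 4.6.** *If an element $a$ is not in $\mathrm{cl}(B)$, then $a\perp_MB$.*

**Proof.** Suppose that $a$ depends on $B$ over $M$. Choose a model $N\supseteq MB$ with $a\perp_{MB}N$. Then $a\notin N$, and $a$ depends on $N$ over $M$. Let $a_0,a_1,\dots$ be a Morley sequence in $\mathrm{tp}(a/N)$. No term is algebraic over $N$ and the other terms.

The sequence is not independent over $M$. Otherwise, applying (F6) to its even and odd terms and using (F2), we would get $\mathrm{Cb}(a/N)\subseteq\mathrm{acl}^{eq}(M)$, contrary to (F5). Let $r\ge1$ be least such that $a_0,\dots,a_r$ is not independent over $M$.

Suppose that $r\ge2$. By indiscernibility, any $r$ terms are independent over $M$, while $a_0$ depends on $a_1\dots a_r$ over $M$. By transitivity, $a_0$ depends on each of $a_1,\dots,a_r$ over $M$ and the remaining ones. Lemma 4.5 then makes $M$ quadratic. Hence $r=1$, and any two terms are dependent over $M$.

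If $a_2$ depended on $a_1$ over $Ma_0$, Lemma 4.4 would apply. So $a_2\perp_{Ma_0}a_1$, and by indiscernibility $a_2\perp_{Ma_1}a_0$. By (F5),

$$\mathrm{Cb}(a_2/Ma_0a_1)\subseteq\mathrm{acl}^{eq}(Ma_0)\cap\mathrm{acl}^{eq}(Ma_1).$$

Since $a_2$ depends on $a_0a_1$ over $M$, this canonical base contains some $e\notin\mathrm{acl}^{eq}(M)$. Moreover $a_0\notin\mathrm{acl}(Me)$, because $e\in\mathrm{acl}^{eq}(Ma_1)$ and $a_0\notin\mathrm{acl}(Ma_1)$. Lemma 4.3, applied to $a_0$ and $e$, gives a contradiction. ∎

**Lemma 4.7.** *The operator $\mathrm{cl}$ has the exchange property, and $\mathrm{cl}(B)=\bigcup_{u\in B}\mathrm{cl}(u)$ for every non-empty $B$.*

**Proof.** By Lemma 4.6 and (F2), $a$ depends on $u$ over $MB$ iff $a\in\mathrm{cl}(Bu)\setminus\mathrm{cl}(B)$. Exchange now follows from the symmetry of independence.

Let $w\notin M$, and let $B$ be minimal with $w\in\mathrm{cl}(B)$. Then $B$ is finite and independent over $M$, and $w$ depends on each member of $B$ over $M$ and the others. By Lemma 4.5, $|B|\le2$. It remains to exclude $|B|=2$.

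Suppose that $B=\{u,v\}$. Any two of $u,v,w$ are independent over $M$, and by exchange each is in the closure of the other two. Choose $u'v'\equiv_{Mw}uv$ with $u'v'\perp_{Mw}uv$. By transitivity, $u'\perp_Muvw$ and $v'\perp_Muvw$. So $u,v,v'$ are independent over $M$, and $u'\notin\mathrm{cl}(uv)$. On the other hand,

$$u'\in\mathrm{cl}(v'w)\subseteq\mathrm{cl}(uvv').$$

If $u'\in\mathrm{cl}(uv')$, then $w\in\mathrm{cl}(uv')$ and so $v\in\mathrm{cl}(uv')$, contradicting independence. In the same way, $u'\notin\mathrm{cl}(vv')$. Lemma 4.5 therefore applies to $u'$ and the triple $u,v,v'$, a contradiction. ∎

A formula $\lambda(x_1,\dots,x_r)$ over $M$, with $r\ge1$, is *mutually algebraic* if, for some $h$, each element of $\mathfrak M$ occurs in at most $h$ of its solutions. The next lemma is a form of one implication in Laskowski (2013, Theorem 3.3). We prove it because our hypotheses are stated over $M$.

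**Lemma 4.8.** *Every formula $\varphi(x_1,\dots,x_r)$ over $M$, with $r\ge1$, is equivalent to a Boolean combination of mutually algebraic formulas in subtuples of its variables.*

**Proof.** By exchange, $a\in\mathrm{cl}(u)$ is an equivalence relation on $\mathfrak M\setminus M$. Call its classes *blocks*. Two elements outside $M$ lie in the same block iff they satisfy a binary mutually algebraic formula.

A tuple within one block satisfies a mutually algebraic formula $\lambda$, namely a conjunction of such binary formulas over all pairs of positions. For every $\psi$ in the same variables, $\lambda\wedge\psi$ is also mutually algebraic. So the type of this tuple over $M$ is determined by the mutually algebraic formulas it satisfies.

Now let $\vec a$ be any tuple. The mutually algebraic formulas true of its subtuples determine:

- its entries in $M$, through the formulas $x=c$ with $c\in M$;
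- the grouping of its other entries according to blocks;
- the type over $M$ of each group.

Each group lies in the closure of one of its entries. By Lemma 4.7, that entry is outside the closure of the other groups. By Lemma 4.6, the groups are therefore independent over $M$. By (F4), the data above determine $\mathrm{tp}(\vec a/M)$. The lemma follows by compactness. ∎

We can now prove the main result of this section.

**Theorem 4.9.** *Let $M$ be a countably infinite structure in a finite relational signature. If $M$ is not quadratic, then there is $d\ge1$ such that $M$ is $d$-cellular and, for every $m$, forces $dm$ with $m+O(1)$ variables.*

**Proof.** By Lemma 4.8, there is a finite set $\Lambda$ of mutually algebraic formulas such that every relation of $M$ of positive arity is a Boolean combination of them. Let $M^*$ be the structure on the domain of $M$ whose relations are defined by $\Lambda$. Every automorphism of $M^*$ is an automorphism of $M$.

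Join two distinct elements if they occur together in a tuple of a relation of $M^*$. This graph is definable with parameters and has bounded degree.

If the sizes of its components had no finite bound, there would be two elements at distance exactly $\ell$, for every $\ell$. This can be stated with $O(1)$ variables, and it forces $\ell+1$ elements. Then (Q2) would hold. So the components have bounded size, and they fall into finitely many isomorphism types in $M^*$.

Let $U_0$ be the union of the components whose type occurs finitely often. Let $d_1,\dots,d_t$ be the sizes of the remaining types. Then $U_0$ is finite and $t\ge1$. Put $d=d_1+\dots+d_t$.

List the components of each remaining type by $\mathbb N$, and enumerate each through an isomorphism with a fixed representative. Let the $i$-th cell be the concatenation of the $i$-th components of the $t$ types. Every tuple in a relation of $M^*$ lies within one component, so permuting the cells gives automorphisms of $M^*$. Thus $M$ is $d$-cellular.

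Since components have bounded size, there are formulas with parameters $\varepsilon(x,y)$, meaning "same component", and $\kappa_j(x)$, meaning "the component of $x$ has type $j$". Consider the sentence stating that:

1. $\varepsilon$ is an equivalence relation;
2. the $\kappa_j$ define pairwise disjoint unions of classes;
3. each class in $\kappa_j$ has at least $d_j$ elements;
4. each $\kappa_j$ contains $m$ pairwise inequivalent elements.

The same $m$ variables serve for every $j$. The sentence is true, has $m+O(1)$ variables, and forces $dm$ elements. ∎

## 5. Lower Bounds on Abstractions

To transfer Theorem 4.9 to AC-MAS, we need specifications to have access to the whole value structure.

**Definition 5.1 (Standard and Connected AC-MAS).** An AC-MAS is *standard* if its local schemas are pairwise disjoint, its domain is countable, and every value is a constant or occurs in a state. It is *connected* if $\sim$ relates all states, or if $s_0$ is reachable from every state.

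Disjointness of schemas is also required of the artifact-centric programs of Belardinelli et al. (2013). Any system becomes connected when an agent with an empty schema is added. This addition does not affect boundedness or the value structure.

For a connected $\mathcal P$, let $\Diamond$ stand for $\neg CK\neg$ if $\sim$ relates all its states, and for $EF$ otherwise. Let $\Box$ be the dual operator. In $\mathcal P$, both range over all states.

**Lemma 5.2.** *Let $\mathcal P$ be standard, connected and bounded. Each $\mathrm{FO}^n$ sentence $\psi$ in the signature of $M_{\mathcal P}$ has a computable translation $\psi^\#$ into FO-CTLK, with at most $n+q$ variables, such that:*

1. *$\mathcal P\models\psi^\#$ iff $M_{\mathcal P}\models\psi$.*
2. *For each finite AC-MAS $\mathcal P'$ with the same schemas and constants, there is a structure $B$ on a subset of its domain such that, for all $\psi$, $\mathcal P'\models\psi^\#$ implies $B\models\psi$.*

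**Proof.** For a pattern $p$, let $\delta_p(\vec x)$ state that the entries of $\vec x$ are distinct and that each relation consists exactly of the tuples prescribed by $p[\vec x]$. This needs at most $q$ bound variables, which we reserve for the purpose. Since the schemas are disjoint, $\delta_p(\vec u)$ holds at $s$ iff $s=p[\vec u]$.

Define $\psi^*$ by preserving equality and connectives, translating the predicate for $c$ as $x=c$, and setting

$$\begin{aligned}
S_p(\vec x)^*&=\Diamond\delta_p(\vec x),\\
T_{p,p'}(\vec x,\vec y)^*&=\Diamond\big(\delta_p(\vec x)\wedge EX\delta_{p'}(\vec y)\big),\\
(\exists x\psi)^*&=\Diamond\exists x\,\psi^*\vee\bigvee_{c\in C}\psi^*[c/x].
\end{aligned}$$

Put $\psi^\#=\Box(\psi\wedge\exists x\,x=x)^*$. The second conjunct only serves to exclude an empty domain.

Call a non-empty set $W$ of states of an AC-MAS *closed* if, from each state in $W$, the operator $\Diamond$ ranges exactly over $W$. Let $B_W$ have domain $C\cup\bigcup_{s\in W}\mathrm{adom}(s)$, with relations defined by the translated atoms. Their truth does not depend on the state of $W$ at which they are evaluated. By induction, under any assignment into $B_W$, the formula $\psi^*$ holds at a state of $W$ iff $\psi$ holds in $B_W$.

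In $\mathcal P$, the set $\mathcal S$ is closed and $B_{\mathcal S}=M_{\mathcal P}$. This proves (1).

In $\mathcal P'$, let $W$ be the $\sim$-class of the initial state if $\Diamond$ is epistemic, and a terminal strongly connected component otherwise. Then $W$ is closed and lies in the range of $\Box$ from the initial state. Taking $B=B_W$ proves (2). ∎

A first consequence is that the hypothesis of Theorem 3.4 is necessary, up to a constant shift in the number of variables.

**Theorem 5.3.** *If $\mathcal P$ is standard, connected and $b$-bounded, then for all $k>q$,*

$$\mathrm{mod}_{M_{\mathcal P}}(k-q)\ \le\ \mathrm{abs}_{\mathcal P}(k)\ \le\ \mathrm{mod}_{M_{\mathcal P}}(k+2b).$$

*In particular, $\mathcal P$ has a $k$-abstraction for every $k$ iff the $\mathrm{FO}^n$ theory of $M_{\mathcal P}$ has a finite model for every $n$.*

**Proof.** The upper bound is Theorem 3.4. For the lower bound, apply Lemma 5.2(2) to a $k$-abstraction. The resulting $B$ satisfies every $\mathrm{FO}^{k-q}$ sentence true in $M_{\mathcal P}$. Since this logic is closed under negation, $M_{\mathcal P}\equiv^{k-q}B$. ∎

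We now reach the main theorem.

**Theorem 5.4.** *Let $\mathcal P$ be a standard, connected and bounded AC-MAS with infinitely many states.*

1. *If $\mathcal P$ is cellular, and $d$ is least such that it is $d$-cellular, then $\mathrm{abs}_{\mathcal P}(k)=dk+O(1)$.*
2. *If $\mathcal P$ is not cellular, then $\mathrm{abs}_{\mathcal P}(k)\ge k^2-O(k)$, where the value $\infty$ is allowed.*

*The implied constants depend on $\mathcal P$. For each large $k$, the lower bound in either case is witnessed by a single sentence with at most $k$ variables, true in $\mathcal P$ and false in every AC-MAS whose domain is smaller than the bound.*

**Proof.** Since $\mathcal S$ is infinite, $M_{\mathcal P}$ is countably infinite. Suppose that $M_{\mathcal P}$ forces $h$ with $k-q$ variables, by a sentence $\psi$. By Lemma 5.2, $\psi^\#$ has at most $k$ variables, holds in $\mathcal P$, and fails in every AC-MAS with fewer than $h$ values.

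If $\mathcal P$ is not cellular, then $M_{\mathcal P}$ is quadratic by Theorem 4.9. This gives (2).

If $\mathcal P$ is cellular, then $M_{\mathcal P}$ is not quadratic, by Lemma 3.5. Theorem 4.9 provides $d'$ such that $\mathcal P$ is $d'$-cellular and the lower bound $d'k-O(1)$ holds. By minimality, $d'\ge d$. Corollary 3.6 gives the upper bound $dk+O(1)$, and (1) follows. ∎

By the last sentence of the theorem, the lower bounds also apply to abstractions built for one specification at a time. We next turn to unbounded systems.

**Proposition 5.5.** *If $\mathcal P$ is connected and unbounded, then $\mathrm{abs}_{\mathcal P}(k)\ge2k-1$ for all $k\ge2$.*

**Proof.** Let $\mathrm{dist}_j$ state that $x_1,\dots,x_j$ are pairwise distinct. Consider the sentence

$$\Diamond\exists x_1\cdots\Diamond\exists x_{k-1}\Big(\mathrm{dist}_{k-1}\wedge\Diamond\Big(\bigwedge_{i<k}\forall x_k(x_k\ne x_i)\wedge\exists x_1\dots x_k\,\mathrm{dist}_k\Big)\Big).$$

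Some state of $\mathcal P$ has at least $k$ values, and infinitely many further values occur in other states. So the sentence holds in $\mathcal P$. Any system satisfying it has a state with at least $k$ values, as well as $k-1$ values outside that state. ∎

This yields a converse to the theorem of Belardinelli et al.

**Corollary 5.6.** *For a standard, connected AC-MAS $\mathcal P$ with infinitely many states, the following are equivalent:*

1. *$\mathcal P$ is bounded, and it is uniform after finitely many values are added to $C$;*
2. *$\mathrm{abs}_{\mathcal P}(k)=k+O(1)$;*
3. *$\liminf_{k\to\infty}\mathrm{abs}_{\mathcal P}(k)/k<2$.*

**Proof.** Condition (1) says that $\mathcal P$ is bounded and $1$-cellular. It implies (2) by Theorem 5.4, and (2) implies (3). If (3) holds, then $\mathcal P$ is bounded by Proposition 5.5 and $1$-cellular by Theorem 5.4. ∎

The mere existence of small abstractions also implies decidability.

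**Corollary 5.7.** *Let $\mathcal P$ be as in Theorem 5.4. If $\liminf_{k\to\infty}\mathrm{abs}_{\mathcal P}(k)/k^2<1$, then the set of FO-CTLK formulas true in $\mathcal P$ is decidable.*

**Proof.** By Theorem 5.4, $\mathcal P$ is cellular. Let it be $b$-bounded, and fix its restriction to the core and $2b$ cells. Any two states can be moved into this restriction by one permutation of the cells. So this finite object determines $\mathcal S$ and $\to$. From it we can compute the abstraction of Corollary 3.6 for any given $k$, and model check that abstraction. ∎

## 6. An Order-Processing Scenario

We now show that the bounds are attained. Let $U$ be a countably infinite set of order identifiers, and let $\approx$ be the equivalence relation "placed by the same customer". The environment has one unary relation $R$, there is one agent with an empty schema, and $C=\emptyset$.

In the initial, idle state, $R$ is empty. Every other state has $R=\{u\}$ for some order $u$. The system can move from idle to any order, from any order to idle, and from $u$ to $v$ whenever $u\approx v$.

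This system is standard, connected and $1$-bounded, with $q=1$. Apart from $\approx$, the relations of its value structure are identically true or false. So Theorem 5.3 can be applied with $(U,\approx)$ in place of $M_{\mathcal P}$.

**Example (every slope occurs).** Suppose that each customer has exactly $d$ orders. The system is $d$-cellular. For large $n$, an $\mathrm{FO}^n$ sentence states that $\approx$ is an equivalence with at least $n$ classes, each of size at least $d$. Hence $\mathrm{abs}_{\mathcal P}(k)=dk+O(1)$. For $d\ge2$, no finite set of constants makes the system uniform.

**Example (quadratic growth and above).** Let $X$ be a set of positive integers. Suppose that there are infinitely many infinite classes, infinitely many classes of size $j$ for each $j\in X$, and no other classes. For $n\ge3$,

$$\mathrm{mod}_{(U,\approx)}(n)=n^2+n\sum_{j\in X,\ j<n}j .$$

For the upper bound, take $n$ classes of size $n$, and $n$ classes of size $j$ for each $j\in X$ below $n$. The partial isomorphisms with at most $n$ points that preserve class sizes truncated at $n$ form an $n$-system. For the lower bound, reusing variables lets us state in $\mathrm{FO}^n$ that there are $n$ classes of each of these truncated sizes.

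Three choices of $X$ are of interest.

- For $X=\emptyset$ and $k\ge4$, we get $(k-1)^2\le\mathrm{abs}_{\mathcal P}(k)\le(k+2)^2$. So the exponent and the leading constant in Theorem 5.4(2) are optimal.
- For $X=\{\lceil i^{1/\beta}\rceil:i\ge1\}$ with $0<\beta\le1$, we get $\mathrm{abs}_{\mathcal P}(k)=\Theta(k^{2+\beta})$. Thus every real exponent in $[2,3]$ occurs, whereas Theorem 5.4 excludes those in $(1,2)$. These systems have finite abstractions even though their symmetries have infinitely many orbits on states.
- For an undecidable set $X$ of powers of two, we get $\mathrm{abs}_{\mathcal P}(k)=\Theta(k^2)$. By Lemma 5.2(1), membership in $X$ reduces to model checking $\mathcal P$. So Corollary 5.7 does not extend to all systems of quadratic growth.

Two further systems show that Theorem 5.4 needs both connectedness and boundedness.

**Example (without connectedness).** Let $U=\mathbb Z$ and $C=\emptyset$. A single agent holds a binary relation $R$, and the environment has an empty schema. The empty initial state leads to each state $R=\{(j,j+1)\}$, and each of these only loops. The system is standard and bounded. Its symmetries are translations, so it is not cellular.

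Truth at the initial state under $\sigma$ depends only on the set of equality patterns of $(\sigma,j,j+1)$ as $j$ varies. That set is determined by which variables have equal values and which have consecutive values. The same holds over $\mathbb Z/(2k+1)\mathbb Z$, where $k$ values always miss some consecutive pair and realise the same configurations as in $\mathbb Z$. Hence $\mathrm{abs}_{\mathcal P}(k)\le2k+1$ for $k\ge1$.

**Example (without boundedness).** With the schemas of the scenario, let $R$ be any finite subset of $U$, and allow all transitions. This system is standard, connected and uniform, but unbounded.

Compare it with the same system on $2k$ values. Match two states with assignments if they agree on atomic formulas in $k$ variables and on $\min\{|R|,k\}$. A quantifier step can be copied because the other variables occupy at most $k-1$ elements of $R$. A modal step can be copied because at least $k$ values are unassigned. So the finite system is a $k$-abstraction. By Proposition 5.5, $\mathrm{abs}_{\mathcal P}(k)=2k+O(1)$, although all values are interchangeable.

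## 7. Conclusions and Future Work

Uniformity is not necessary for finite abstractions of bounded artifact systems, even for abstractions of linear size. For standard, connected, bounded systems with infinitely many states, we determined what takes its place. Abstractions exist for all $k$ exactly when all finite-variable theories of the value structure have finite models. They can be chosen of linear size exactly when the system is cellular, and otherwise they need $k^2-O(k)$ values. Uniformity, up to finitely many constants, is exactly the case of slope one.

These results concern states and transitions, and they say nothing about action labels. We have not characterised linear abstractions for unbounded systems or for systems that are not connected. The last two examples show that the answer is different in both cases. We have also given no procedure for recognising cellularity from a program with built-in data relations. Such a procedure would allow Corollary 3.6 to be applied automatically.
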